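# On the Communication Price of Diversity in Federated Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that train an ensemble jointly must exchange logits, and existing guarantees pay for all $a$ classes of each transmitted sample. We ask what this factor really measures. For cross-entropy, the answer is the *diversity* $\mathcal D$ of the ensemble, the amount by which logit averaging lowers the loss. We give a method that exchanges sampled class labels and reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ with $\tilde{\mathcal O}(\min\{a,e^{\mathcal D}\}\,\varepsilon^{-3/2})$ bits, regardless of the sizes of the dataset and the models. For any fixed number of clients, we prove a lower bound that matches up to logarithmic factors. It holds for all interactive protocols, even with unlimited local computation and a free downlink.

## 1 Introduction

Ensembles gain from disagreement among their members. When logits are averaged and the loss is cross-entropy, this is an identity: the ensemble loss equals the mean member loss minus a nonnegative diversity term [Heskes, 1998, Wood et al., 2023]. In federated learning the members live on different clients, so their disagreement must be resolved over a network.

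Parfenov et al. [2026] formulate federated ensemble training as the minimization of

$$F(x)=\lambda F_{joint}(x)+\sum_{m=1}^M F^m_{local}(x_m),\qquad F_{joint}(x)=\frac1N\sum_{i=1}^N\mathcal L_i(\bar f_i(x)),\qquad \bar f_i(x)=\frac1M\sum_{m=1}^M\hat f_i^m(x_m). \tag{1}$$

Client $m$ holds weights $x_m$, a private loss, and a model with logits $\hat f^m_i(x_m)\in\mathbb R^a$ on the $i$th shared observation. Members may have different architectures. We take $\mathcal L_i(z)=\log\sum_c e^{z_c}-z_{y_i}$, where $y_i$ is the label.

Their uncompressed method `JPAGE*` sends $\mathcal O(\sqrt N/\varepsilon)$ logit vectors per client, which is $\mathcal O(a\sqrt N/\varepsilon)$ numbers. The bounds for their compressed methods contain a term of order $aN/\varepsilon$ at every compression rate. Yet in their 101-class experiment, one coordinate per vector works about as well as all of them. This raises our question: *how many classes does an ensemble actually have to communicate about?*

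**Effective number of classes.** Let $p_i^m$ and $\bar p_i$ be the softmax distributions of $\hat f_i^m(x_m)$ and $\bar f_i(x)$. The diversity, or ambiguity, on observation $i$ is

$$\mathcal D_i(x)=\frac1M\sum_m\mathcal L_i(\hat f_i^m)-\mathcal L_i(\bar f_i)=\frac1M\sum_m\mathrm{KL}(\bar p_i\|p_i^m)=-\log\sum_c\prod_m p_i^m(c)^{1/M}. \tag{2}$$

We show that the role of $a$ is played by

$$\kappa(x)=\frac1N\sum_{i=1}^N\min\{a,e^{\mathcal D_i(x)}\}.$$

Theorem 3.1 gives a method whose cost depends on the values of $\kappa$ along its own trajectory. Theorem 4.1 shows that its dependence on both $\kappa$ and $\varepsilon$ is optimal.

## 2 Brief Related Work

**Logit communication.** Besides Parfenov et al. [2026], the closest works concern federated distillation. Dubey and Huo [2026] study quantized logits, and Achanta and Reed [2026] replace logits by votes. Neither addresses the optimization of (1).

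**Sampling and variance reduction.** Estimating softmax gradients from sampled classes goes back at least to Bengio and Senécal [2003]. A two-party geometric-mean sampler appears in recent work on protocol compression [arXiv:2612.20520]. Our sampler is an elementary rejection scheme. We combine it with the recursive estimator of Nguyen et al. [2017] and Fang et al. [2018], using a symmetrization in the spirit of Barker [1965].

**Lower bounds.** The rate $\varepsilon^{-3/2}$ is optimal for stochastic oracles [Arjevani et al., 2023], but oracle bounds do not restrict what clients may encode in a message. Bit lower bounds are known for approximate global minimization [Alistarh and Korhonen, 2021] and discrete local search [Babichenko et al., 2019].

Our proof draws on correlation estimation [Liu et al., 2017, Hadar et al., 2019] and its sparse version [Liu, 2021]. It also uses the information-theoretic treatment of disjointness [Bar-Yossef et al., 2004], chain constructions [Carmon et al., 2020], and adversary arguments [Aaronson, 2006, Anshu et al., 2021].

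## 3 Sending Labels Instead of Logits

### 3.1 Sampling preliminaries

Clients round each logit to the nearest multiple of $h\in(0,1]$. Let $z^m_i(x)$ be the rounded vectors, $\bar z_i(x)$ their mean, and $q_i(x)=\mathrm{softmax}(\bar z_i(x))$. A *word* is a class index, a rounded logit, a sum of rounded logits, or a rounded normalizer.

The distribution $q_i$ is a normalized geometric mean. An arithmetic mean dominates it before normalization and is easy to sample.

**Algorithm 1** `DRAW`$(i,x)$

1. Each client sends $s_m=\lceil\log\sum_c e^{z^m_{i,c}}\rceil$. Put $\pi_m(c)=e^{z^m_{i,c}-s_m}$.
2. **Repeat at most $a$ times:**
   - A uniformly chosen client $m'$ proposes class $c$ with probability $\pi_{m'}(c)$. With the remaining probability, the trial fails.
   - The server broadcasts $c$, and every client sends $z^m_{i,c}$.
   - The server returns $c$ with probability $\prod_m\pi_m(c)^{1/M}\big/\big(\frac1M\sum_m\pi_m(c)\big)$.
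3. If all trials fail, the clients send all rounded logits and the server samples from $q_i(x)$.

**Lemma 3.1.** *The output of Algorithm 1 has law $q_i(x)$. Each client sends and receives $\mathcal O(\min\{a,e^{\mathcal D_i(x)}\})$ words in expectation.*

### 3.2 Algorithm

Choose $i$ uniformly using shared randomness. Given $i$, draw $c\sim q_i(x)$ and $c'\sim q_i(w)$ independently, and put $d=\bar z_i(x)-\bar z_i(w)$. Our gradient oracle and difference oracle are

$$\xi(x)=\lambda\nabla(\bar f_{i,c}-\bar f_{i,y_i})(x),$$

$$\xi'(x,w)=\xi(x)-\lambda\nabla(\bar f_{i,c}-\bar f_{i,y_i})(w)+\lambda\tanh\Big(\frac{d_c-d_{c'}}2\Big)\nabla(\bar f_{i,c}-\bar f_{i,c'})(w).$$

The last term corrects exactly for the change in the label distribution. Each client computes its own block from $c$, $c'$ and $d_c-d_{c'}$, at a cost of $\mathcal O(1)$ further words. Write $g(x)=\mathbb E\xi(x)$. These oracles give **L**abel-sampling **J**oint **SPIDER**.

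**Algorithm 2** `LJSPIDER`

**For** $k=0,\dots,K-1$, with $w^k=x^{kT}$, **do:**

1. **If $b$ divides $k$,** use one of two options:
   - (S) Let $\hat g^k$ be the mean of $b^2$ independent copies of $\xi(w^k)$.
   - (E) Exchange all rounded logits and set $\hat g^k=g(w^k)$.
2. **Otherwise,** let $\hat g^k$ be $\hat g^{k-1}$ plus the mean of $b$ independent copies of $\xi'(w^k,w^{k-1})$.
3. Each client takes $T$ local steps $x_m^{t+1}=x_m^t-\gamma\big(\hat g^k_m+\nabla F^m_{local}(x_m^t)\big)$.

**Output** $\bar x\sim U\{x^0,\dots,x^{KT-1}\}$, chosen with shared randomness.

### 3.3 Theoretical analysis

**Assumption 3.1.** *$F$ is $L$-smooth and $F(x^0)-\inf F\le\Delta$.*

**Assumption 3.2.** *Each scalar logit $\hat f^m_{i,c}$ is $G$-Lipschitz, $H$-smooth, and bounded by $R$ in absolute value.*

The bound $R$ affects only the word length, which is $\mathcal O(\log(aM(2+R/h)))$ bits. Define

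$$\sigma=\frac{2\lambda G}{\sqrt M},\qquad \Lambda=\frac{2\lambda(G^2+H)}{M}.$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold and $0<\varepsilon\le\sigma^2$. Set $T=\lceil L/\Lambda\rceil$, $\gamma=1/(5\Lambda T)$, $K=\lceil30\Lambda\Delta/\varepsilon\rceil$ and $h=\sqrt\varepsilon/(6\sigma)$. Then option (S) with $b=\lceil3\sigma/\sqrt\varepsilon\rceil$, and option (E) with any $b$, give $\mathbb E\|\nabla F(\bar x)\|^2\le\varepsilon$.*

*If $\mathbb E\kappa(w^k)\le\kappa\le a$ for all $k$, the expected number of words sent and received by each client is*

$$\text{(S): }\ \mathcal O\Big(\kappa\Big[\frac{\sigma^2}{\varepsilon}+\frac{\sigma\Lambda\Delta}{\varepsilon^{3/2}}\Big]\Big),\qquad\quad \text{(E) with } b=\Big\lceil\sqrt{\tfrac{Na}{\kappa}}\Big\rceil\text{: }\ \mathcal O\Big(Na+\frac{\sqrt{\kappa Na}\,\Lambda\Delta}{\varepsilon}\Big).$$

**Discussion.** The constant $\Lambda$ is a chain-rule bound on the quantity $\lambda L_{joint}$ of Parfenov et al. [2026]. In these terms, tuned `JPAGE*` sends $\mathcal O(Na+a\sqrt N\Lambda\Delta/\varepsilon)$ numbers, including initialization. Option (E) improves the second term by $\sqrt{a/\kappa}$. Option (S) removes $N$ entirely, leaves $a$ only in the word length, and does not need to know $\kappa$. Both options also reduce the downlink.

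By (2), $e^{\mathcal D_i}$ is the factor by which ensembling lowers perplexity on observation $i$, relative to the members' geometric mean. If this factor is bounded, an oracle call costs $\mathcal O(1)$ words for any number of classes.

## 4 The Price of Diversity Is Unavoidable

### 4.1 Motivation

The exponential in Theorem 3.1 could be an artifact of rejection sampling. A training method might reuse information between iterations, as error feedback does, or avoid estimating gradients altogether. We therefore allow arbitrary protocols.

Each client knows its own model and local loss completely and may compute without limit. The labels, dimensions and initial point are public. Shared randomness, private randomness and all server messages are free. Clients send prefix-free binary messages over any number of rounds, and each outputs its own block of $\bar x$. The *cost* is the expected total number of bits sent by clients on a worst-case instance.

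### 4.2 The optimal communication complexity

Consider all instances of (1) with $a$ classes and $\lambda=1$ such that:

- Assumptions 3.1 and 3.2 hold with $L=\Delta=G=H=1$ and $R=Ma$;
- $\mathcal D_i(x)\le\mathcal D$ for all $i$ and $x$.

The dataset size and model dimensions are unrestricted. Let $\mathsf C(a,\mathcal D,\varepsilon)$ be the least cost of guaranteeing $\mathbb E\|\nabla F(\bar x)\|^2\le\varepsilon$ on this class.

**Theorem 4.1.** *For every $M\ge2$ there are $c,C>0$ with the following property. If $\kappa=\min\{a,e^{\mathcal D}\}\ge40$ and $\varepsilon\le\min\{1,c\log^{-12}(\kappa/\varepsilon)\}$, then*

$$\frac{c\,\kappa}{\varepsilon^{3/2}\log^{18}(\kappa/\varepsilon)}\ \le\ \mathsf C(a,\mathcal D,\varepsilon)\ \le\ \frac{C\,\kappa\log(a/\varepsilon)}{\varepsilon^{3/2}}.$$

*The lower bound already holds for instances with $N\le1/\varepsilon$.*

The proof builds an objective whose approximate stationary points reveal the last of $K$ hidden keys (Appendix A.4). Each key points to the next through a correlation of size about $1/K$ between two clients' logits. The correlation is present only on classes that both clients favor, and about one class in $\kappa$ has this property (Appendix A.5).

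Reading one such pointer should cost $\kappa K^2$ bits. A divergence inequality (Appendix A.3) makes this precise and shows that the costs of different pointers add. The total is $\kappa K^3$, with $K\approx\varepsilon^{-1/2}$.

**Discussion.** Up to logarithmic factors, each additional nat of diversity multiplies the worst-case cost by $e$, until the cost saturates at $\mathcal D=\log a$. At saturation, the theorem shows that the bound $a\sqrt N/\varepsilon$ of `JPAGE*` cannot be improved in general.

## 5 Conclusion

For logit-averaged classifiers, diversity determines both the reduction in loss and the worst-case communication needed for training. The number of classes matters only as a cap and through the word length. Exchanging sampled labels attains the optimal rate.

## 6 Limitations and future work

**Scope of the lower bound.** We do not determine the optimal dependence on $M$, or the complexity when $\mathcal D\to0$ or $N\ll1/\varepsilon$. The lower bound uses privately known member models, as when clients fine-tune private backbones.

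**Implementation constraints.** Algorithm 1 saves bits at the expense of extra rounds. We report no experiments, and our results make no claim about `Top-C` compression itself.

## A Missing proofs

### A.1 General inequalities and additional notation

Unnumbered constants may change between lines and depend at most on $M$. Put $\mathrm{He}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathrm{He}^2\le\mathrm{KL}\le\chi^2$. We use three known facts.

**(Des)** If $F$ is $L$-smooth and $x^+=x-\gamma v$, then [Li et al., 2021, Lemma 2]

$$F(x^+)\le F(x)-\tfrac\gamma2\|\nabla F(x)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)\|x^+-x\|^2+\tfrac\gamma2\|v-\nabla F(x)\|^2.$$

**(Rect)** In a private-coin two-party protocol, the probability of each transcript on input $(x,y)$ is a function of $x$ times a function of $y$. Hence independent inputs stay independent given the transcript. Also, the transcript laws satisfy $\mathrm{He}(\pi_{xy},\pi_{x'y'})=\mathrm{He}(\pi_{xy'},\pi_{x'y})$ [Bar-Yossef et al., 2004].

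**(SDP)** Let $X,Y$ be uniform signs with $\mathbb EXY=\eta$, and let $\Pi$ be the transcript of any interactive protocol on them. Then [Liu et al., 2017; Hadar et al., 2019, Section 3.2]

$$I(X;Y)-I(X;Y\mid\Pi)\le\eta^2 I(X,Y;\Pi).$$

### A.2 Guarantees for LJSPIDER

*Proof of Lemma 3.1.* One trial returns $c$ with probability $\prod_m\pi_m(c)^{1/M}$, which is proportional to $q_i(x)_c$. The fallback samples the same law, so the output is exact.

Log-sum-exp is 1-Lipschitz in $\|\cdot\|_\infty$, so rounding changes the diversity by at most $h\le1$. Each $\pi_m$ has mass at least $1/e$. By (2), a trial succeeds with probability at least $e^{-\mathcal D_i(x)-2}$.

The expected number of trials is therefore at most $\min\{a,e^{\mathcal D_i(x)+2}\}$, and each costs $\mathcal O(1)$ words per client. The fallback costs $\mathcal O(a)$ words and occurs only after $a$ trials. ∎

**Lemma A.1.** *Under Assumption 3.2, $\mathbb E\xi'(x,w)=g(x)-g(w)$, and*

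$$\|\xi\|\le\sigma,\qquad\|\xi'(x,w)\|\le\Lambda\|x-w\|+\sigma h,\qquad\|g-\lambda\nabla F_{joint}\|\le\sigma h.$$

*Moreover, $\lambda F_{joint}$ is $\Lambda$-smooth.*

*Proof.* Let $q=\mathrm{softmax}(z)$, $q^+=\mathrm{softmax}(z+d)$ and $p(c,c')=q^+_cq_{c'}$. Then

$$\tanh\frac{d_c-d_{c'}}2=\frac{p(c,c')-p(c',c)}{p(c,c')+p(c',c)}.$$

With $e_c$ denoting a standard basis vector, symmetrization in $(c,c')$ gives

$$\mathbb E_p\Big[\tanh\Big(\frac{d_c-d_{c'}}2\Big)(e_c-e_{c'})\Big]=\frac12\sum_{c,c'}\big(p(c,c')-p(c',c)\big)(e_c-e_{c'})=q^+-q.$$

This proves the formula for $\mathbb E\xi'$. It also gives $\|q^+-q\|_1\le2\|d\|_\infty$.

Each $\bar f_{i,c}$ is $G/\sqrt M$-Lipschitz and $H/M$-smooth. In the definition of $\xi'$ we therefore have $\|d\|_\infty\le G\|x-w\|/\sqrt M+h$. The three inequalities follow. The same argument without rounding proves the last claim. ∎

*Proof of Theorem 3.1.* Let $\Sigma=\sum_{t<KT}\mathbb E\|x^{t+1}-x^t\|^2$. Put $V_0=\sigma^2/b^2$ for option (S) and $V_0=0$ for option (E).

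Between refreshes, $\hat g^k-g(w^k)$ is a martingale. By Lemma A.1, round $k$ adds at most $\frac2b(\Lambda^2\mathbb E\|w^k-w^{k-1}\|^2+\sigma^2h^2)$ to its second moment. Each increment persists for fewer than $b$ rounds, and $\sum_k\mathbb E\|w^k-w^{k-1}\|^2\le T\Sigma$. Hence

$$\sum_{k<K}\mathbb E\|\hat g^k-g(w^k)\|^2\le K(V_0+2\sigma^2h^2)+2\Lambda^2T\Sigma.$$

Also $\sum_t\mathbb E\|x^t-w^{\lfloor t/T\rfloor}\|^2\le T^2\Sigma$. Splitting the oracle error into sampling, rounding and drift yields

$$\sum_{t<KT}\mathbb E\|\hat g^{\lfloor t/T\rfloor}-\lambda\nabla F_{joint}(x^t)\|^2\le3KT(V_0+3\sigma^2h^2)+9\Lambda^2T^2\Sigma.$$

Now sum (Des). Since $\gamma L\le1/5$, the coefficient of $\Sigma$ is at most $-\frac2{5\gamma}+\frac9{50\gamma}<0$. Thus

$$\mathbb E\|\nabla F(\bar x)\|^2\le\frac{10\Lambda\Delta}K+3V_0+9\sigma^2h^2\le\varepsilon.$$

Every oracle call uses a fresh uniform index, so it costs $\mathcal O(\kappa)$ words in expectation by Lemma 3.1. The totals are $\mathcal O(\kappa(b^2+Kb))$ for (S) and $\mathcal O(Na(1+K/b)+\kappa Kb)$ for (E). Substituting $b$ and $K$ finishes the proof. ∎

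### A.3 A divergence bound for protocols

The notation from here on is independent of Algorithm 2. Fix an even $n\ge4$. For $\theta\in[0,\frac14]$, define a law $\mu_\theta$ on $\{-1,0,1\}^2$ by first drawing a mode $U\in\{1,2,*\}$. Mode $*$ has probability $1/n$, and the other two are equally likely.

- In mode 1, $X$ is uniform on $\{-1,0,1\}$ and $Y=0$.
- In mode 2, $Y$ is uniform on $\{-1,0,1\}$ and $X=0$.
- In mode $*$, $X$ and $Y$ are uniform signs with $\mathbb EXY=\theta$.

Let $\mathcal J$ be a finite ordered set. For $\theta\in[0,\frac14]^{\mathcal J}$, draw independent pairs $(X_j,Y_j)\sim\mu_{\theta_j}$. One party receives $X$ and the other receives $Y$. Let $\mathsf P_\theta$ be the law of their transcript $\Pi$, including public coins.

**Lemma A.2.** *Suppose a protocol sends at most $B$ bits in expectation on every input. For each $\theta$ there are weights $w_j(\theta)\ge0$ with $\sum_jw_j(\theta)\le CB/n$ such that, for all $\theta'\in[0,\frac14]^{\mathcal J}$,*

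$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\sum_jw_j(\theta)(\theta_j-\theta'_j)^2.$$

The weights do not depend on $\theta'$. This is what will make the costs of different keys add.

*Proof.* We condition on the public coins and average the weights over them at the end. All information quantities are computed under $\theta$.

*Step 1: reduction to a product alternative.* Independently for each $j$, let $E_j$ equal $(X_j,Y_j)$ or an erasure symbol, with probability $1/2$ each. If $U_j=*$ and $E_j=(x,x)$, set $W_j=x$ with probability $4\theta'_j/(1+\theta_j)\le1$. Otherwise set $W_j=0$.

Given $U_j=*$, each nonzero value of $W_j$ has probability $\theta_j'/2$. Given $(U_j,W_j)=(*,0)$, the inputs are uniform signs with correlation

$$\eta_j=\frac{\theta_j-\theta_j'}{1-\theta_j'},\qquad|\eta_j|\le\frac13.$$

Apply the same construction under $\theta'$, replacing $\theta_j$ by $\theta'_j$. The law of $(U,W)$ is unchanged. Given $(U,W)$, the vectors $X,Y$ keep their marginals but become independent.

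Given $(U,W)$, the divergence between the two laws of $(X,Y,\Pi)$ is thus the mutual information of $X$ and $Y$. By (Rect), the alternative law of $(X,Y)$ is still a product after conditioning on $\Pi$. Divergence from a product law is at least the mutual information. Data processing and the chain rule therefore give

$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le I(X;Y\mid U,W)-I(X;Y\mid\Pi,U,W).$$

Let $Z_j=(U_{-j},W_{-j},X_{<j},Y_{>j})$, which is independent of coordinate $j$. The first term splits exactly over coordinates. By the chain rule, the second is at least $\sum_jI(X_j;Y_j\mid\Pi,U_j,W_j,Z_j)$. Hence

$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\sum_j\big[I(X_j;Y_j\mid U_j,W_j,Z_j)-I(X_j;Y_j\mid\Pi,U_j,W_j,Z_j)\big]. \tag{3}$$

*Step 2: one coordinate.* Given $Z_j$, the remaining inputs $X_{>j}$ and $Y_{<j}$ are independent and act as private coins. We obtain a protocol on $(X_j,Y_j)$ with nine transcript laws $\pi_{xy}$. Let $d_j$ be their Hellinger diameter.

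The $j$th bracket in (3) receives a positive contribution only from $(U_j,W_j)=(*,0)$, which has probability at most $1/n$. On this event each sign pair has probability at least $1/6$. The mixture $\bar\pi$ therefore satisfies $\pi_{xy}\le6\bar\pi$ for all signs $x,y$, and

$$\mathrm{KL}(\pi_{xy}\|\bar\pi)\le\chi^2(\pi_{xy}\|\bar\pi)\le(1+\sqrt6)^2\,\mathrm{He}^2(\pi_{xy},\bar\pi)\le12d_j^2.$$

By (SDP), the bracket is at most $12\eta_j^2\,\mathbb Ed_j^2/n$.

Next, (Rect) gives

$$\mathrm{He}(\pi_{xy},\pi_{00})=\mathrm{He}(\pi_{x0},\pi_{0y})\le\mathrm{He}(\pi_{x0},\pi_{00})+\mathrm{He}(\pi_{00},\pi_{0y}).$$

By $\mathrm{He}^2\le\mathrm{KL}$ and the triangle inequality, $\mathrm{He}^2(\pi_{x0},\pi_{00})$ is at most six times the information between $X_j$ and $\Pi$ in mode 1. The symmetric statement holds in mode 2. Both modes have probability at least $3/8$, so

$$\mathbb Ed_j^2\le C\big[I(X_j;\Pi\mid Y_j,U_j,Z_j)+I(Y_j;\Pi\mid X_j,U_j,Z_j)\big].$$

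*Step 3: removing $\theta'$.* Consider the first term. Conditioning further on $(E_{-j},Y_{<j})$ cannot decrease it, because these variables are conditionally independent of $X_j$. We may then drop $W_{-j}$, which is generated from $(U_{-j},E_{-j})$ by independent coins. Thus

$$I(X_j;\Pi\mid Y_j,U_j,Z_j)\le I(X_j;\Pi\mid U,E_{-j},X_{<j},Y)=2I(X_j;\Pi\mid U,E,X_{<j},Y).$$

The equality holds because $E_j$ reveals $X_j$ with probability $1/2$ and otherwise reveals nothing. The second term is symmetric. We can therefore take

$$w_j(\theta)=\frac Cn\big[I(X_j;\Pi\mid U,E,X_{<j},Y)+I(Y_j;\Pi\mid U,E,Y_{>j},X)\big].$$

These weights do not involve $\theta'$. By the chain rule, each of the two information terms sums over $j$ to at most the entropy of the messages, which is at most $B$. ∎

### A.4 A landscape with hidden keys

Fix a smooth nondecreasing function $s$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. Put

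$$\varphi(t)=s(t+1)-s(t),\qquad\zeta(t)=s(3+2t)\,s(3-2t).$$

Then $\varphi\ge0$ vanishes outside $(-1,1)$, and $\sum_{k\in\mathbb Z}\varphi(t-k)=1$. The function $\zeta$ equals 1 on $[-1,1]$ and vanishes for $|t|\ge3/2$. Fix also a smooth $r:\mathbb R\to[0,1]$ with $0\le r'\le1/2$, with $r'$ compactly supported, and with $r(y)=\frac12+\frac y{16}$ on $[-7,7]$.

Let $K\ge2$ and $\nu=\lceil5\log_2K\rceil$. Choose disjoint sets of *addresses* $\mathcal A_1,\dots,\mathcal A_{K+1}\subset\{\pm1\}^\nu$, with $|\mathcal A_1|=1$ and $|\mathcal A_k|=K^3$ otherwise. Split $v\in\mathbb R^{3\nu}$ into three *registers* $v^{(0)},v^{(1)},v^{(2)}$, with superscripts read modulo 3. For $\alpha\in\mathcal A_k$ and $j\ge0$, define the gate

$$\Gamma^\alpha_j(v)=\prod_{l=1}^\nu s(\alpha_lv^{(k)}_l-j).$$

It is positive exactly when all $\alpha_lv_l^{(k)}>j$, and it equals 1 when all $\alpha_lv_l^{(k)}\ge j+1$. Its first and second partial derivatives are $\mathcal O(1)$ and vanish wherever it does. At any point, at most one address per register has a positive gate.

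For *keys* $\omega\in\prod_k\mathcal A_k$, put $\Gamma_{j,k}=\Gamma_j^{\omega_k}$ and $r_k(v)=\sum_lr(\omega_{k,l}v_l^{(k)})$. For $k\le0$, put $\Gamma_{j,k}=1$. Define

$$P_\omega(t,v)=\frac tK\Big(1-2\sum_{k\le K+1}\varphi(t-k)\Gamma_{4,k}\Big)-\rho\sum_{k=0}^{K+1}\ \sum_{\substack{1\le k'\le K+1\\|k'-k|\le1}}\zeta(t-k)\zeta(t-k')\Gamma_{3,k}\,r_{k'}.$$

Here $\rho=c_1/(\nu K)$, with $c_1\le1/4$ small enough that the last term has $t$-derivative at most $1/(2K)$ in absolute value. Call an integer $k$ *active* if $|t-k|<1$.

**Lemma A.3.** *If $-1<t<K+1$ and $\|v\|_\infty<7$, one of the following holds.*

- *(a) $t\ge1$ and $\partial_tP_\omega\ge\frac1{2K}$.*
- *(b) For some active $k\ge1$ and some $l$, we have $\omega_{k,l}v_l^{(k)}<5$ and $\omega_{k,l}\,\partial P_\omega/\partial v_l^{(k)}\le-\rho/16$.*
- *(c) $\partial_tP_\omega\le-\frac1{2K}$, and $\operatorname{sign}v^{(k)}=\omega_k$ for every active $k\ge1$.*

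*Proof.* For inactive $k$, both $\varphi(t-k)$ and its derivative vanish. Suppose $\Gamma_{4,k}=0$ for all active $k$. Then $\lfloor t\rfloor\ge1$ and the first term has $t$-derivative $1/K$, which gives (a).

Otherwise some active $k_0$ has $\Gamma_{4,k_0}>0$, and hence $\Gamma_{3,k_0}=1$. Suppose $\omega_{k,l}v_l^{(k)}\ge5$ for all active $k\ge1$ and all $l$. Then every active $\Gamma_{4,k}$ equals 1 and the first term has $t$-derivative $-1/K$, which gives (c).

In the remaining case, take a violating pair $(k,l)$. Then $t>0$, $k_0\ge0$ and $|k-k_0|\le1$. Every other index using the same register is more than 2 away from $t$. So $v_l^{(k)}$ enters $P_\omega$ only through $\Gamma_{4,k}$, $\Gamma_{3,k}$ and $r_k$.

These functions are nonnegative and nondecreasing in $\omega_{k,l}v_l^{(k)}$, and every product containing them has a nonpositive coefficient. The summand with indices $(k_0,k)$ alone contributes at most $-\rho/16$ to the derivative. This gives (b). ∎

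We now write $P_\omega$ as a combination of functions that do not depend on $\omega$. A *type* is either $\tau=0$ or a triple $\tau=(o,l,\varsigma)\in\{-1,0,1\}\times[\nu]\times\{\pm1\}$. For $\alpha\in\mathcal A_k$, define

$$\Psi_{\alpha,0}=-\frac{8t}K\varphi(t-k)\Gamma_4^\alpha,\qquad\Psi_{\alpha,(o,l,\varsigma)}=-\zeta(t-k)\zeta(t-k-o)\Gamma_3^\alpha\,r(\varsigma v_l^{(k+o)}),$$

$$\theta_{\alpha,0}(\omega)=\tfrac14\mathbf 1[\omega_k=\alpha],\qquad\theta_{\alpha,(o,l,\varsigma)}(\omega)=\rho\,\mathbf 1[\omega_k=\alpha,\ 1\le k+o\le K+1,\ \omega_{k+o,l}=\varsigma].$$

Then

$$P_\omega=P_0+\sum_{\alpha,\tau}\theta_{\alpha,\tau}(\omega)\Psi_{\alpha,\tau},\qquad P_0=\frac tK(2s(t)-1)-\rho\,\zeta(t)\zeta(t-1)r_1(v). \tag{4}$$

The function $P_0$ is independent of $\omega$ because $|\mathcal A_1|=1$. Each $\Psi_{\alpha,\tau}$ is bounded by 16 in absolute value and has $\mathcal O(1)$ first and second partial derivatives. It is nonzero only where $\Gamma_2^\alpha=1$.

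### A.5 Embedding the landscape in an ensemble

Put $\beta=\log n$. For $X,Y\in\{-1,0,1\}^n$ and $(\chi,\psi)\in[0,1]\times[-1,1]$, let

$$\ell_{X,Y}(\chi,\psi)=\log\Big(1+n^{-2}\sum_{c=1}^ne^{\beta|X_c|+X_c+\chi\beta|Y_c|+\psi Y_c}\Big),\qquad\Phi_\theta=\mathbb E_{\mu_\theta^{\otimes n}}\,\ell_{X,Y}.$$

**Lemma A.4.** *Let $c_2=10^{-4}$ and $\theta\in(0,\frac14]$. Then $\Phi_\theta(\chi,0)=\Phi_0(\chi,0)$. Moreover, there is a map $\iota_\theta:[-16,16]\to[-1,1]$ with $\iota_\theta(0)=0$ and $|\iota_\theta'|,|\iota_\theta''|\le C$ such that*

$$(\Phi_\theta-\Phi_0)(1,\iota_\theta(y))=c_2\theta y.$$

*Proof.* The law of $(X,|Y|)$ does not depend on $\theta$, which proves the first claim.

Put $\phi(\psi)=(\Phi_\theta-\Phi_0)(1,\psi)/\theta$, so that $\phi(0)=0$. The first two $\psi$-derivatives of $\ell$ are bounded by 1, and $\|\mu_\theta^{\otimes n}-\mu_0^{\otimes n}\|_1\le\theta$. Hence $|\phi'|,|\phi''|\le1$.

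We have $\partial_\psi\ell(1,0)=\sum_cp_cY_c$, where the softmax weights $p_c$ depend only on $(X,|Y|)$. Also $\mathbb E[Y_c\mid X,|Y|]=\theta X_c|Y_c|$. Let

$$\Sigma=1+n^{-2}\sum_{c\ge2}e^{\beta|X_c|+X_c+\beta|Y_c|},$$

which satisfies $\Sigma\ge1$ and $\mathbb E\Sigma\le1+2e$. Symmetry between classes and Jensen's inequality give

$$\phi'(0)=\frac12\mathbb E\Big[\frac e{\Sigma+e}-\frac{e^{-1}}{\Sigma+e^{-1}}\Big]\ge\frac{e-1}2\,\mathbb E\frac1{\Sigma+e}\ge\frac1{12}.$$

Thus $\phi'\ge1/24$ on $[-1/24,1/24]$, and the image of this interval contains $[-16c_2,16c_2]$. Take $\iota_\theta(y)=\phi^{-1}(c_2y)$. ∎

Define $\psi_{\alpha,0}=\iota_{1/4}(\Psi_{\alpha,0})$, and $\psi_{\alpha,\tau}=\iota_\rho(\Psi_{\alpha,\tau})$ for $\tau\ne0$. Lemma A.4 implies, for every $\omega$,

$$(\Phi_{\theta_{\alpha,\tau}(\omega)}-\Phi_0)(\Gamma_2^\alpha,\psi_{\alpha,\tau})=c_2\,\theta_{\alpha,\tau}(\omega)\Psi_{\alpha,\tau}. \tag{5}$$

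**The models.** Let $\mathcal J$ consist of all $j=(\alpha,\tau,i,c)$ with $i\in[N_0]$ and $c\in[n]$, where $N_0$ is chosen below. Client 1 holds $X\in\{-1,0,1\}^{\mathcal J}$ and has variables $u\in\mathbb R^{3\nu}$. Client 2 holds $Y$ and has variables $(t,v)$. All other clients have zero logits and zero local loss.

The classes are $0,\dots,n$, and every label is 0. We specify the *contributions* $\hat f^1/M$ and $\hat f^2/M$ on two kinds of observations.

*Signal observations.* There is one for each register, each type $\tau$ and each $i\in[N_0]$. Both clients contribute $\beta$ to class 0. To class $c\ge1$ they contribute, respectively,

$$\sum_\alpha\Gamma_0^\alpha(u)\big(\beta|X_j|+X_j\big)\qquad\text{and}\qquad\sum_\alpha\big(\Gamma_2^\alpha(v)\,\beta|Y_j|+\psi_{\alpha,\tau}(t,v)\,Y_j\big).$$

Here $j=(\alpha,\tau,i,c)$, and $\alpha$ runs over the addresses of that register. Let $S(u,t,v)$ be the total loss of the signal observations divided by $N_0$.

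*Coupling observations.* For each coordinate $l\in[3\nu]$ there are $JN_0$ identical ones, with $J$ chosen below. Both clients contribute 0 to class 0. On half of the other classes they contribute $r(u_l)$ and $1-r(v_l)$. On the remaining half they contribute $1-r(u_l)$ and $r(v_l)$.

The loss of such an observation is $V(r(u_l)-r(v_l))$, where $V(y)=\log(1+en\cosh y)$. For $y\ge0$ we have $\frac12\tanh y\le V'(y)\le1$. In total, $N=3N_0(6\nu+1+\nu J)$.

**The local losses.** Put $W(y)=J(|y|-6)_+^2$ and $S_0(t,v)=\sum_{\alpha,\tau}[\Phi_0(\Gamma_2^\alpha,\psi_{\alpha,\tau})-\Phi_0(0,0)]$. Set

$$\tfrac N{N_0}F^1_{local}=\sum_lW(u_l)-S(u,0,0),\qquad\tfrac N{N_0}F^2_{local}=\sum_lW(v_l)+J\operatorname{dist}(t,[0,K])^2-S_0+c_2P_0.$$

All gates vanish at $v=0$, so $S(u,0,0)$ does not depend on $Y$. Each client can therefore build its model and loss from its own input. With $Q=S-S(u,0,0)-S_0+c_2P_0$, we obtain

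$$\tilde F:=\tfrac N{N_0}F=Q+J\sum_lV\big(r(u_l)-r(v_l)\big)+\sum_l\big(W(u_l)+W(v_l)\big)+J\operatorname{dist}(t,[0,K])^2.$$

At most one address per register matters at any point. So, for all inputs, every contribution lies in $[0,\beta+1]$ and has first and second partial derivatives $\mathcal O(\beta)$. The first partial derivatives of $Q$ are $\mathcal O(\nu\beta)$, the second are $\mathcal O(\nu\beta^2)$, and $Q(0)-\inf Q=\mathcal O(\nu\beta)$.

Take $J=\lceil C_3\nu\beta\rceil$ with $C_3$ large. In particular, all first partial derivatives of $Q$ are then at most $J/1000$ in absolute value. The actual weights are $x=MJ\cdot(u,t,v)$, and $x^0=0$.

**Lemma A.5.** *For all $X,Y$, the instance satisfies Assumptions 3.1 and 3.2 with $L=\Delta=G=H=1$ and $R=M(\beta+1)$. Moreover, $e^{\mathcal D_i(x)}\le e^2(n+1)$ for all $i$ and $x$.*

*Proof.* In the variables $(u,t,v)$, each logit has gradient and Hessian norms $\mathcal O(M\nu\beta)\le MJ$, and $\tilde F$ is $J^2$-smooth. All terms of $\tilde F-Q$ are minimized at 0, so $\tilde F(0)-\inf\tilde F\le J\le N/N_0$. Rescaling gives the stated constants.

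Let $A_c,B_c$ be the exponentials of the two contributions. By (2),

$$e^{-\mathcal D_i}\ge\frac{\sum_cA_cB_c}{(n+1)\max_cA_c\,\max_cB_c}.$$

On every observation, $\max_cA_c\le eA_0$ and $\max_cB_c\le eB_0$. The term $c=0$ gives the claim. ∎

Given $\omega$, draw the inputs as in Appendix A.3, with $\theta_j=\theta_{\alpha,\tau}(\omega)$ for $j=(\alpha,\tau,i,c)$.

**Lemma A.6.** *There is $N_0=\mathcal O(\beta^2\nu^4K^2\log(K\beta))$ such that, for every $\omega$, the following holds with probability at least $0.99$. Every point with $\|\nabla\tilde F\|_\infty\le\delta:=c_2\rho/100$ satisfies $\operatorname{sign}v^{(K)}=\omega_K$.*

*Proof. Step 1: concentration.* Let $\hat\Phi_{\alpha,\tau}$ be the average of $\ell$ over the $N_0$ input blocks $(\alpha,\tau,i,\cdot)$. Put $\epsilon_0=c_4\rho/\nu$, with $c_4$ small. The first partial derivatives of $\ell$ are bounded by $\beta$, and the second by $\beta^2$.

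Apply Hoeffding's inequality on a grid of mesh $\epsilon_0/(8\beta^2)$, with a union bound over the $\mathcal O(K^4\nu)$ pairs $(\alpha,\tau)$. For $N_0=\lceil C\beta^2\epsilon_0^{-2}\log(K\beta)\rceil$, with probability at least $0.99$, all first partial derivatives of all $\hat\Phi_{\alpha,\tau}-\Phi_{\theta_{\alpha,\tau}}$ are uniformly bounded by $\epsilon_0$. Assume this event.

On the open set $\|u-v\|_\infty<1$, the condition $\Gamma_2^\alpha(v)>0$ implies $\Gamma_0^\alpha(u)=1$. A register with no such address contributes equally to $S$ and to $S(u,0,0)$. Therefore, on this set,

$$S-S(u,0,0)=\sum_{\alpha,\tau}\big[\hat\Phi_{\alpha,\tau}(\Gamma_2^\alpha,\psi_{\alpha,\tau})-\hat\Phi_{\alpha,\tau}(0,0)\big].$$

Only $\mathcal O(\nu)$ summands have a nonzero gradient at any point. Together with (4) and (5), this gives

$$Q=c_2P_\omega(t,v)+\mathrm{Err}(t,v),\qquad\|\nabla\mathrm{Err}\|_\infty\le C\nu\epsilon_0\le c_2\rho/64. \tag{6}$$

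*Step 2: localization.* Let $\|\nabla\tilde F\|_\infty\le\delta$. Suppose $|u_l|\ge7$, $|v_l|\ge7$ or $t\notin(-1,K+1)$. Then the corresponding penalty has derivative at least $2J$ in absolute value, while the other terms contribute at most $J/2+J/1000$. This is impossible.

Thus $r$ is affine at all coordinates, and

$$(\partial_{u_l}-\partial_{v_l})\tilde F=\frac J8V'\Big(\frac{u_l-v_l}{16}\Big)+\big(W'(u_l)-W'(v_l)\big)+(\partial_{u_l}-\partial_{v_l})Q.$$

The first two terms both have the sign of $u_l-v_l$ or vanish. If $|u_l-v_l|\ge1$, the whole expression has absolute value at least $\frac J{16}\tanh\frac1{16}-\frac J{500}>2\delta$. Hence $\|u-v\|_\infty<1$, and (6) applies.

*Step 3: the cases of Lemma A.3.* In case (a), the penalty on $t$ has nonnegative derivative. So $\partial_t\tilde F\ge\frac{c_2}{2K}-\frac{c_2\rho}{64}>\delta$, a contradiction.

In case (b), add the derivatives in $u_l^{(k)}$ and $v_l^{(k)}$ and multiply by $\omega_{k,l}$. The coupling term cancels. The penalties contribute nonpositively, since $\omega_{k,l}v_l^{(k)}<5$ and $\omega_{k,l}u_l^{(k)}<6$. The result is at most $-\frac{c_2\rho}{16}+\frac{c_2\rho}{64}<-2\delta$, again a contradiction.

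So case (c) holds. If $t\le K$, then $\partial_t\tilde F\le-\frac{c_2}{2K}+\frac{c_2\rho}{64}<-\delta$. Hence $K<t<K+1$. The index $K$ is then active, and $\operatorname{sign}v^{(K)}=\omega_K$. ∎

### A.6 Proof of Theorem 4.1

The upper bound is option (S) of Theorem 3.1.

*Choice of parameters.* For the lower bound, let $n$ be the largest even integer with $e^2(n+1)\le\kappa$. Then $n\ge4$ and $n\ge c\kappa$. To obtain exactly $a$ classes, replace class $n$ by $a-n$ copies and subtract $\log(a-n)$ from every member's logit on each copy. This changes neither the loss nor the diversity. By Lemma A.5, every pair $(X,Y)$ now defines an instance in the class.

Put $\mathsf L=\log(\kappa/\varepsilon)$ and $K=\lfloor c_5\varepsilon^{-1/2}\mathsf L^{-6}\rfloor$. Then $\nu,\beta=\mathcal O(\mathsf L)$, and for small $c_5$,

$$\frac{\delta N_0}{NMJ}\ge\frac c{K\nu^4\beta^2}\ge10\sqrt\varepsilon,\qquad N=\mathcal O(K^2\mathsf L^{10})\le\frac1\varepsilon.$$

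The hypothesis on $\varepsilon$ makes $K$ larger than any constant we need.

*Reduction.* Take a training protocol of cost $B$. Make the coins of the server and of clients $3,\dots,M$ public. These parties hold no private input, so the messages of clients 1 and 2 form a two-party protocol. Let client 2 append $\operatorname{sign}v^{(K)}$ of its output, at a cost of $\nu$ bits.

We have $\|\nabla_xF\|=\frac{N_0}{NMJ}\|\nabla\tilde F\|$. By Markov's inequality and Lemma A.6, the last message equals $\omega_K$ with probability at least $0.98$ under $\theta(\omega)$.

Suppose $\omega_K\ne\omega_K'$. Then $\mathsf P_{\theta(\omega)}$ and $\mathsf P_{\theta(\omega')}$ have total variation distance at least $0.96$. Let $\theta^\vee$ be the coordinatewise maximum of $\theta(\omega)$ and $\theta(\omega')$. The triangle inequality and Pinsker's inequality give

$$\mathrm{KL}(\mathsf P_{\theta(\omega)}\|\mathsf P_{\theta^\vee})+\mathrm{KL}(\mathsf P_{\theta(\omega')}\|\mathsf P_{\theta^\vee})\ge0.96^2.$$

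*Adding the costs.* Fix $k\in\{1,\dots,K-1\}$. Draw $\omega$ uniformly, and obtain $\omega'$ by resampling the keys after position $k$. The pair is exchangeable, and $\omega_K\ne\omega_K'$ with probability $1-K^{-3}\ge7/8$. By Lemma A.2,

$$\frac13\le\mathbb E_\omega\sum_jw_j(\theta(\omega))\;\mathbb E\big[(\theta_j^\vee-\theta_j(\omega))^2\,\big|\,\omega\big]. \tag{7}$$

Let $j$ have address $\alpha\in\mathcal A_{k'}$. The inner expectation is bounded as follows.

- If $k'<k$, it is zero, since $\theta_j$ depends only on keys up to position $k'+1$.
- If $k'=k$, it is at most $\rho^2$, since the coefficient of type 0 is unchanged.
- If $k'>k$, it is at most $K^{-3}$, since an increase requires $\omega'_{k'}=\alpha$.

For each $j$, these bounds sum over $k$ to at most $\rho^2+K^{-2}\le2K^{-2}$. The weights do not depend on $k$ or $\omega'$, so summing (7) gives

$$\frac{K-1}3\le\frac{2}{K^2}\cdot\frac{C(B+\nu)}n.$$

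Since $\nu=\mathcal O(\log K)$ and $K$ is large, we conclude that $B\ge cnK^3\ge c\,\kappa\,\varepsilon^{-3/2}\mathsf L^{-18}$. ∎
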